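\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\p}{{\rm P}}
\newcommand{\np}{{\rm NP}}
\newcommand{\rp}{{\rm RP}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\prob}[3]{\begin{description}
\item[Name:] #1
\item[Given:] #2
\item[Question:] #3
\end{description}}
\newcommand{\step}[1]{\medskip\noindent{\bf #1}}

\begin{document}

\title{Classifying Constructive Control by Partitioning and Replacing Voters for Scoring Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Constructive control by adding voters and by deleting voters has been classified for all pure scoring rules. We classify the other standard types of constructive voter control, in the nonunique-winner model and for rules whose vectors of length at least two are nonconstant.

When ties promote, control by partition of voters is NP-complete for every such rule. When ties eliminate, we give a dichotomy for the almost constant rules, in which only a fixed set of top and bottom positions have distinctive scores. The problem is in P for \emph{every} rule that gives fixed scores to a fixed number of top positions, including $k$-Approval for each $k$. It is also in P for the rules that penalize at most two positions, for 3-Veto (by matching), and for First-Last. It is NP-complete for all other almost constant rules. If $\p\neq\np$, no such dichotomy holds for all pure rules.

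Finally, control by replacing voters is NP-complete for every pure rule that is not ultimately equivalent to Plurality, Veto, 2-Approval, 2-Veto, or First-Last.
\end{abstract}

\section{Introduction}

Groups of people and of software agents often reach decisions by voting, and the organizer of a vote may have a stake in its outcome. Electoral control~\cite{BTT92} asks how hard it is for the organizer, called the chair, to make a preferred candidate win by changing the structure of the election. The chair may add voters, delete voters, or replace voters~\cite{LNRVW15}. The chair may also partition the voters into two groups whose winners meet in a runoff. Partitioning comes in two versions~\cite{HHR07}, depending on whether candidates who tie for first in a group are all eliminated or all promoted.

The most informative results in this area classify a whole family of rules at once. For pure scoring rules this was done by Hemaspaandra, Hemaspaandra, and Schnoor~\cite{HHS14} for adding voters and by Hemaspaandra and Schnoor~\cite{HS16} for deleting voters.

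The other actions have been studied rule by rule. For replacing voters, Erd\'elyi et al.~\cite{ENRRYZ21} settled $k$-Approval and $k$-Veto with the exception of 2-Approval, which Fitzsimmons and Hemaspaandra~\cite{FH23} placed in \p\ by weighted matching. The same authors tied the First-Last case to Exact Perfect Bipartite Matching~\cite{FH22}, and classified the related problem of adding an exact number of voters~\cite{FH23b}. For partitioning voters, the scoring rules we know to have been treated are Plurality~\cite{HHR07}, Veto~\cite{MR18}, and Borda~\cite{NR21}.

Fitzsimmons and Hemaspaandra~\cite{FH23} ask how far the matching technique reaches. We show that for replacing voters it has already found every easy pure rule. For partitioning voters it solves a new case, and there are infinitely many further easy cases that need a different method. Our contributions are the following. All of them are in the nonunique-winner model and assume that scoring vectors of length at least two are nonconstant.

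\begin{itemize}
\item We prove a dichotomy for partition of voters with ties eliminating, for all almost constant rules (Theorem~\ref{t:te}). In particular, $k$-Approval is in \p\ for every fixed $k$, while $k$-Veto is in \p\ for $k\le3$ and \np-complete for $k\ge4$. The main algorithm rests on the fact that many independent tight constraints let the chair create a tie.

\item If $\p\ne\np$, some pure rule with coefficients in $\{0,1\}$ makes this problem neither polynomial-time solvable nor \np-complete (Theorem~\ref{t:ladner}). So the dichotomy cannot be extended to all pure rules.

\item Partition of voters with ties promoting is \np-complete for every scoring rule, pure or not (Theorem~\ref{t:tp}).

\item Replacing voters is \np-complete for every pure rule outside the five cases already known to be in \p\ or \rp\ (Theorem~\ref{t:rv}).
\end{itemize}

\section{Preliminaries}

An election $(C,V)$ has a candidate set $C$ and a collection $V$ of votes, each a strict total order of $C$. Votes are listed one by one. A \emph{scoring rule} specifies for each $m$ a rational vector $\alpha^m=(\alpha_1,\dots,\alpha_m)$ with $\alpha_1\ge\dots\ge\alpha_m$, computable in time polynomial in $m$. A vote gives $\alpha_i$ points to its $i$th candidate, and all candidates with the highest total are winners.

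We require $\alpha_1>\alpha_m$ whenever $m\ge2$. In particular, a two-candidate runoff is decided by majority. For $k$-Approval and $k$-Veto with at most $k$ candidates, any nonconstant vectors may be used.

A rule is \emph{pure}~\cite{BD10} if each $\alpha^{m+1}$ is obtained from $\alpha^m$ by inserting one coefficient. Two rules are \emph{ultimately equivalent} if, for all large $m$, their vectors agree up to positive scaling and adding a constant. A rule is \emph{almost constant} (cf.~\cite{KK19}) if it is ultimately equivalent to
\begin{equation}\label{e:ac}
(a_1,\dots,a_t,\,0,\dots,0,\,-\beta_u,\dots,-\beta_1)
\end{equation}
for fixed positive integers $a_1\ge\dots\ge a_t$ and $\beta_1\ge\dots\ge\beta_u$, where $t+u\ge1$. We take these $t+u$ integers to have greatest common divisor 1. Examples are $k$-Approval, $k$-Veto, and First-Last, which is $(1,0,\dots,0,-1)$. The \emph{support} of a vote under~(\ref{e:ac}) is the set of candidates to which it gives a nonzero score.

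\subsection{Control Problems}

\prob{Constructive Control by Partition of Voters (CCPV-TE and CCPV-TP)}
{An election $(C,V)$ and a candidate $p$.}
{Can $V$ be split into $V_1$ and $V_2$, possibly empty, so that $p$ is a winner of the runoff $(S,V)$? In model TP, $S$ consists of all winners of $(C,V_1)$ and of $(C,V_2)$. In model TE, a part contributes its winner to $S$ only if that winner is unique. The runoff restricts the votes to $S$ and uses $\alpha^{\|S\|}$.}

\prob{Constructive Control by Replacing Voters (CCRV)}
{An election $(C,V)$, unregistered voters $W$, a candidate $p$, and a number $k$.}
{Can $p$ be made a winner by exchanging at most $k$ voters of $V$ for equally many voters of $W$?}

These problems are in \np. For a bounded number of candidates they are in \p, since we can try all multiplicities of the boundedly many different votes. So our algorithms may assume that $m$ is large. Our reductions for almost constant rules make $m$ large enough by adding candidates who always score 0.

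\subsection{Matching}

Given a multigraph and a number $b(v)$ for each vertex, a \emph{perfect $b$-matching} is a set of edges that meets each vertex $v$ exactly $b(v)$ times. Its existence can be decided in polynomial time~\cite{EJ70} (see also~\cite{FH23}).

Three-Dimensional Matching (3DM) is \np-complete~\cite{Kar72}. Its input consists of disjoint $n$-element sets $X,Y,Z$ and triples $T\subseteq X\times Y\times Z$, and it asks for a perfect matching, i.e., $n$ disjoint triples of $T$. We assume that every element is in some triple. We will use the following consequence twice.

\begin{lemma}\label{l:pairs}
Fix nonzero integers $a,b$ with $|a|\ne|b|$. Say that an ordered pair $(c,d)$ of distinct items gives $a$ to $c$ and $b$ to $d$. Given collections $U$ and $W$ of pairs, it is \np-hard to decide whether some $\|U\|$ pairs of $W$ give every item the same total as $U$ does.
\end{lemma}

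\begin{proof}
We may assume that $a$ and $b$ are coprime and that $|a|>|b|$. We reduce from 3DM. The items are the elements, the triples, and a sink $s$. For each triple $\tau=(x,y,z)$, $W$ contains two groups of pairs.
\begin{itemize}
\item The first group is $(x,\tau)$, $(y,\tau)$, and $|a|-2$ copies of $(s,\tau)$.
\item The second group is $(\tau,z)$ and $|b|-1$ copies of $(\tau,s)$.
\end{itemize}
If $ab>0$, we call $\tau$ \emph{on} when exactly its first group is chosen and \emph{off} when exactly its second group is chosen. If $ab<0$, on means both groups and off means neither.

On and off give $\tau$ the same total, which is a multiple of $a$. Conversely, suppose $i$ pairs of the first group and $j$ pairs of the second give $\tau$ this total. Then $a$ divides $bi$, so $i\in\{0,|a|\}$. This determines $j$, and so $\tau$ is on or off.

To form $U$, switch any $n$ triples on and the others off, and then rename the elements in the resulting pairs as follows. Each element of $X\cup Y$ is to occur once. Each $z\in Z$ is to occur once if $ab<0$, and one time fewer than it occurs in $T$ if $ab>0$. This is possible because there are $n$ occurrences from each of $X$ and $Y$, and $n$ or $\|T\|-n$ occurrences from $Z$, respectively.

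Switching on exactly the triples of a perfect matching selects $\|U\|$ pairs with the totals of $U$. Conversely, in a selection with these totals every triple is on or off, and the totals of the elements show that each lies in exactly one triple that is on.
\end{proof}

\section{CCPV-TE: The Polynomial-Time Cases}

\begin{theorem}\label{t:te}
For an almost constant rule~(\ref{e:ac}), CCPV-TE is in \p\ if
\begin{enumerate}
\item $u=0$, or
\item $t=0$ and $u\le2$, or
\item the rule is ultimately equivalent to 3-Veto or First-Last.
\end{enumerate}
For every other almost constant rule it is \np-complete.
\end{theorem}

This section gives the algorithms, and Section~\ref{s:hard} gives the hardness proofs.

Call a candidate \emph{harmless} if it is $p$ or does not beat $p$ in a two-candidate runoff. Call $V_2$ \emph{safe} if it has at least two winners or its unique winner is harmless. In that case we fix two of its winners, or its harmless unique winner, as \emph{witnesses}. Any collection of votes in which the witnesses are winners is also safe.

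A \emph{solution} is a partition $(V_1,V_2)$ such that $p$ is the unique winner of $V_1$ and $V_2$ is safe. Control is possible if and only if there is a solution. We write $s$ for the score of $p$ in $V_1$ and $h$ for the highest score in $V_2$, and we call $h$ the \emph{level}.

\subsection{First-Last and 3-Veto}

\begin{lemma}
CCPV-TE is in \p\ for rules ultimately equivalent to First-Last.
\end{lemma}

\begin{proof}
Try all values of $s$ and $h$ and all witnesses. The remaining conditions confine the $V_1$-score of each candidate to an interval with integer or infinite endpoints. View a vote as an arc from its first to its last candidate. A score is then an outdegree minus an indegree, so we have an integer flow problem.
\end{proof}

\begin{lemma}
CCPV-TE is in \p\ for rules ultimately equivalent to 3-Veto.
\end{lemma}

\begin{proof}
If $p$ is the unique winner of $V$, then $(V,\emptyset)$ is a solution. So assume it is not.

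Let $Z$ be the votes that veto $p$ and let $N$ be the others. Every partition is reached from $(N,Z)$ by moving some votes to the other side, and no such move increases the lead of $p$ over any candidate in $V_1$. So we reject if $p$ is not the unique winner of $N$. Otherwise we accept if $Z$ is safe. In the remaining case $Z$ has a unique winner $q$, who is not harmless.

We claim that a solution exists if and only if, for some $r\notin\{p,q\}$, there is a partition in which $p$ is the unique winner of $V_1$ and $r$ has at most as many vetoes as $q$ in $V_2$.

In a solution, $V_2$ has a winner $r\ne q$. Moreover $r\ne p$, since otherwise $p$ would be the unique winner of $V$. For the converse, go from $(N,Z)$ to the given partition one move at a time. Throughout, $p$ is the unique winner of $V_1$. A move changes each score difference in $V_2$ by at most one. So at the first moment when $q$ is not the unique winner of $V_2$, it is tied for first, and we have a solution.

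\step{The matching instance:}
Fix $r$, and let $g\ge1$ be the lead of $q$ over $r$ in $Z$. Only two kinds of votes reduce this lead when moved:
\begin{itemize}
\item votes in $N$ that veto $\{q,c,d\}$ but not $r$, which we represent by an edge $(c,d)$;
\item votes in $Z$ that veto $\{p,r,c\}$ but not $q$, which we represent by an edge $(r,c)$.
\end{itemize}
Undoing a move never hurts $p$ in $V_1$. So we may assume that exactly $g$ votes are moved, all of these two kinds. Try each number $\ell\le g$ of moved votes of the second kind. Let $z$ be the number of votes of the second kind, let $z_c$ be the number of them that veto $c$, and let $n_c\ge1$ be the number of vetoes for $c\ne p$ in $N$.

We select the edges whose votes end in $V_2$. We must select $g+z-2\ell$ edges, of which exactly $b(r)=z-\ell$ meet $r$. In $V_1$, the candidates $p$, $r$, and $q$ then have $\ell$, $n_r+\ell$, and $n_q-g+\ell$ vetoes, so we need $n_q>g$. Any other candidate $c$ stays behind $p$ if and only if at most $b(c)=n_c+z_c-\ell-1$ selected edges meet it.

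We enforce the total number of edges with the slack vertex of Fitzsimmons and Hemaspaandra~\cite{FH23}. Add a vertex $x$, join it to each $c\notin\{p,q,r\}$ by $b(c)$ parallel edges, and put
\[b(x)=\sum_{c\notin\{p,q\}}b(c)-2(g+z-2\ell).\]
The required selection exists if and only if all $b$-values are nonnegative and this multigraph has a perfect $b$-matching.
\end{proof}

\subsection{Rules with $u=0$ or $t=0$}

With three or more different coefficients, moving one vote can jump over a tie. We will instead create ties by the pigeonhole principle.

Let $\Lambda$ be the largest absolute value of a coefficient in~(\ref{e:ac}). Call a vote \emph{movable} if its support omits $p$ and it lies in $V_1$ (when $u=0$) or in $V_2$ (when $t=0$). Moving such a vote to the other side keeps $p$ the unique winner of $V_1$. It raises the $V_2$-score of each candidate in its support by at most $\Lambda$, and changes no other $V_2$-score.

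Call a solution \emph{extremal} if it has the highest level among all solutions and, subject to that, the fewest movable votes.

\begin{lemma}\label{l:hit}
Suppose $u=0$ or $t=0$. In an extremal solution, some set of at most $(t+u)\Lambda$ candidates other than $p$ meets the support of every movable vote.
\end{lemma}

\begin{proof}
Move a single movable vote. If the level stayed $h$, the witnesses would still win $V_2$, and we would have a solution with fewer movable votes. So the new level lies in $\{h+1,\dots,h+\Lambda\}$ and is attained in the support of that vote.

Among $\Lambda+1$ movable votes with pairwise disjoint supports, two would give the same new level. Moving both would create a tie for first at that level, and so a solution of level above $h$. Hence a maximal family of movable votes with disjoint supports has at most $\Lambda$ members. Take the union of their supports.
\end{proof}

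\begin{lemma}
CCPV-TE is in \p\ if $t=0$ and $u\le2$.
\end{lemma}

\begin{proof}
By Lemma~\ref{l:hit}, for an extremal solution there is a set $H$ of at most $2\Lambda+3$ candidates that contains $p$ and the witnesses and meets the support of every vote in $V_2$. Try all $H$, $s$, $h$, and witnesses, and put into $V_1$ all votes whose supports miss $H$.

Each remaining vote affects at most one candidate outside $H$. Group these votes by that candidate and process them one at a time by dynamic programming. The state consists of the $V_1$-scores of the members of $H$ and of the current outside candidate, so there are polynomially many states. At the end of the (possibly empty) group of a candidate, keep only the states in which its $V_1$-score is below $s$ and its $V_2$-score is at most $h$. The conditions on $H$ are checked on the final states.
\end{proof}

When $u=0$, a vote can have a large support, and neither matching nor this dynamic program applies. We will show that all but a constant number of the relevant constraints have slack. The following form of the rounding argument of Beck and Fiala~\cite{BF81} then finds a solution.

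\begin{lemma}\label{l:round}
Let $u=0$ and $\sigma=a_1+\dots+a_t$. Suppose the votes are divided into types, and $x\in[0,1]^V$ is rational with an integer sum on each type. In polynomial time we can find $x'\in\{0,1\}^V$ with the same type sums such that the $x'$-weighted score of each candidate is within $2\sigma$ of its $x$-weighted score.
\end{lemma}

\begin{proof}
Let $F\ne\emptyset$ be the set of currently fractional variables, and freeze the others. Call a candidate \emph{live} if the votes in $F$, unweighted, give it more than $2\sigma$ points. Fewer than $\|F\|/2$ candidates are live. At most $\|F\|/2$ types meet $F$, since a type cannot contain exactly one fractional variable.

So fixing the type sums and the weighted scores of the live candidates takes fewer than $\|F\|$ equations. A vertex of the resulting polytope has fewer fractional variables. Move to such a vertex and repeat. A score does not change while its candidate is live, and it changes by at most $2\sigma$ afterwards.
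\end{proof}

\begin{lemma}\label{l:short}
CCPV-TE is in \p\ if $u=0$.
\end{lemma}

\begin{proof}
Put $\Delta=2\sigma$ and consider an extremal solution $(V_1,V_2)$. Each candidate lies in the support of at most $s$ votes of $V_1$. So Lemma~\ref{l:hit} gives
\[\|V_1\|\le(t\Lambda+1)s.\]
If $s<4\Delta\Lambda$, then $V_1$ has bounded size and is found by brute force. So assume $s\ge4\Delta\Lambda$.

Let $H_1$ consist of the witnesses and of all candidates whose $V_1$-score is at least $s/2$. Then $p\in H_1$ and $\|H_1\|\le2+2\sigma(t\Lambda+1)$.

For $H\supseteq H_1$, the \emph{$H$-type} of a vote records which members of $H$ occupy which of its top $t$ positions. An \emph{$H$-swap} exchanges a vote of $V_1$ with a vote of $V_2$ of the same $H$-type, where the two supports are not contained in $H$. Note that an $H$-swap changes no score in $H$. An \emph{$H$-bundle} is a set of at most $\Delta$ $H$-swaps on distinct votes that, applied to $(V_1,V_2)$, raises the level above $h$.

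\step{Some set $H$ of bounded size has no bundle:}
As long as there is an $H_i$-bundle, choose one, call it $B_i$, and let $H_{i+1}$ be $H_i$ together with the supports of the votes of $B_i$. Then $B_i$ changes scores only in $H_{i+1}-H_i$. Also, for $i<j$ the bundles $B_i$ and $B_j$ use different votes, since the supports in $B_i$ are contained in $H_j$ and those in $B_j$ are not.

Each bundle produces a level in $\{h+1,\dots,h+\Delta\Lambda\}$. If we obtained $\Delta\Lambda+1$ bundles, two would produce the same level. Apply both. They affect disjoint sets of candidates, so $V_2$ now has a tie for first at that level. In $V_1$ the scores in $H_1$ are unchanged, and all other scores are below $s/2+2\Delta\Lambda\le s$. This is a solution of level above $h$, a contradiction.

So the process stops at a set $H$ that has no $H$-bundle, and $\|H\|\le\|H_1\|+2t\Delta^2\Lambda$.

\step{The constraints outside $H$ have slack:}
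Call a partition \emph{similar} if its first part contains as many votes of each $H$-type as $V_1$ does. Call $c\notin H$ \emph{risky} if some similar partition gives $c$ more than $h$ points in its second part. We claim that a risky candidate $c$ has $V_2$-score at most $h-\Delta$.

The votes that such a partition places differently from $(V_1,V_2)$ can be paired into exchanges of votes of equal $H$-type. Keep only the exchanges that raise the $V_2$-score of $c$. They are $H$-swaps, since $c\notin H$. Each raises that score by at least one, and together they raise it above $h$. If the score were at least $h-\Delta+1$ to begin with, at most $\Delta$ of them would suffice, and these would form an $H$-bundle.

\step{The algorithm:}
Try all sets $H$ within the above size bound, and all numbers of votes of each $H$-type in $V_1$. There are constantly many types, and hence polynomially many choices. A choice determines $s$ and $h$. It also determines the risky candidates: to test $c$, fill the second part with those votes of each type that give $c$ the most points.

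Now solve the linear program that asks for a fractional partition with the chosen type counts such that
\begin{itemize}
\item every $c\notin H$ has at most $s/2$ points in the first part, and
\item every risky $c$ has at most $h-\Delta$ points in the second part.
\end{itemize}
If it is feasible, round by Lemma~\ref{l:round} and accept if the result is a solution.

For the choice that comes from the extremal solution, the program is feasible. After rounding, the members of $H$ have the same scores as in that solution. Every other candidate has at most $s/2+\Delta<s$ points in the first part and at most $h$ points in the second. So $p$ is the unique winner of the first part, the witnesses win the second, and the algorithm accepts.
\end{proof}

\section{CCPV-TE: The NP-complete Cases}\label{s:hard}

Both of our reductions use a candidate $q$ who beats $p$ in the runoff, and a candidate $r$ who is the only one able to catch up with $q$ in $V_2$.

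\begin{lemma}
CCPV-TE is \np-hard if $t,u\ge1$ and the vector~(\ref{e:ac}) is not First-Last.
\end{lemma}

\begin{proof}
From a 3DM instance we first build a set $E$ of candidates, an integer bound $\lambda(c)$ for each $c\in E$, and votes $W$. They will have the property that a perfect matching exists if and only if some $W'\subseteq W$ gives each $c\in E$ at most $\lambda(c)$ points. The gadgets are in the spirit of those in~\cite{HHS14}. Throughout this proof, each nonzero position that we leave unspecified holds a new dummy candidate.

Suppose $t+u\ge3$. Let $E=X\cup Y\cup Z$, and choose three nonzero positions whose coefficients $e_1,e_2,e_3$ include both signs. Each triple $(x,y,z)$ yields a vote with $x,y,z$ in these positions. The bounds on $X$, $Y$, and $Z$ are $e_1$, $e_2$, and $e_3$. A positive bound allows an element at most once, and a negative bound requires it at least once. So exactly $n$ votes are chosen and each element occurs exactly once.

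Suppose $t=u=1$, and write $a=a_1$ and $\beta=\beta_1$, so that $a\ne\beta$. Let $E$ consist of the elements and the triples, and write $(c,d)$ for a vote with $c$ first and $d$ last.
\begin{itemize}
\item If $a<\beta$, a triple $\tau=(x,y,z)$ yields $(z,\tau)$, $(\tau,x)$, and $(\tau,y)$. Put $\lambda(\tau)=a-1$, $\lambda(z)=a$, and $\lambda(x)=\lambda(y)=-\beta$. The bound on $\tau$ says exactly that the last two votes may be chosen only if the first is. So the triples whose first vote is chosen are disjoint in $Z$ and cover $X\cup Y$.
\item If $a>\beta$, the triple yields $(\tau,z)$, $(x,\tau)$, and $(y,\tau)$. Put $\lambda(\tau)=a-\beta-1$, $\lambda(z)=-\beta$, and $\lambda(x)=\lambda(y)=a$. The bound on $\tau$ says exactly that the first vote may be chosen only if the other two are. So the triples whose first vote is chosen cover $Z$ and are disjoint in $X\cup Y$.
\end{itemize}
Either way these triples form a perfect matching. In all cases, the votes of a perfect matching satisfy the bounds.

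\step{The election:}
The voters are $W$ and the following.
\begin{itemize}
\item Two votes with $p$ first.
\item For each $c\in E$, \emph{setup} votes that each put $c$ in a nonzero position and together give $c$ exactly $2a_1-1-\lambda(c)$ points. They exist because the nonzero coefficients have both signs and greatest common divisor 1. A setup vote that gives $c$ a positive score ranks $r$ last.
\item $M+1$ votes with $q$ first and $M$ votes with $r$ first, where $M$ exceeds the number of all other votes.
\end{itemize}
We rank $q$ above $p$ except in the two votes with $p$ first, so $q$ is not harmless.

\step{Correctness:}
Given $W'$, let $V_1$ consist of $W'$, the setup votes, the two votes with $p$ first, and one vote with $q$ first. Only $p$ reaches $2a_1$ points in $V_1$, and $q$ and $r$ tie for first in $V_2$.

Conversely, consider a solution. Since $s\le2a_1$, at most one vote with $q$ first is in $V_1$. So $q$ has at least $Ma_1$ points in $V_2$. No other candidate but $r$ can reach this score, and $r$ can do so only if all positive setup votes are in $V_1$. Each $c\in E$ therefore gets at least $2a_1-1-\lambda(c)$ points from the setup votes in $V_1$. Since $c$ stays below $2a_1$, it gets at most $\lambda(c)$ points from $W\cap V_1$.
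\end{proof}

\begin{lemma}
CCPV-TE is \np-hard if $t=0$ and either $u\ge4$, or $u=3$ and $\beta_1>\beta_3$.
\end{lemma}

\begin{proof}
We count penalties. The $i$th position from the bottom, called \emph{slot} $i$, gives penalty $\beta_i$, and the lowest total penalty wins. Unspecified slots are filled from a fixed set of $u$ filler candidates.

We first build a set $E$ of candidates, votes $W$ with $q$ in slot 2, and numbers $k\ge1$ and $\ell\ge0$ with $\beta_2(\|W\|-k)>\ell\beta_u$. We also choose for each $c\in E$ a number $f(c)$ that is a possibly empty sum of penalties. The following question will be \np-hard.
\begin{quote}
$(*)$ Can $k$ votes be removed from $W$ so that, for each $c\in E$, $f(c)$ plus the penalty of $c$ in the remaining votes exceeds $\ell\beta_u$?
\end{quote}

For $u\ge4$ we use Independent Set in graphs of maximum degree three~\cite{GJS76}, with target size $k$ less than the number of vertices. Let $E$ be the edge set. Each vertex yields a vote with its incident edges in slots among 1, 3, and 4. With $\ell=0$ and $f=0$, question $(*)$ asks for an independent set of size $k$.

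For $u=3$, take an instance $(U,W)$ of Lemma~\ref{l:pairs} with $(a,b)=(\beta_1,\beta_3)$. Let $E$ be its items and let $k=\|U\|$. A pair becomes a vote with its items in slots 1 and 3. Write $U(c)$ and $W(c)$ for the totals of $c$. Choose $\ell$ large, and pad $W$ with pairs of new items, so that
\begin{equation}\label{e:gcd}
\beta_2(\|W\|-k)-\beta_3\ell=d,\qquad\text{where } d=\gcd(\beta_2,\beta_3).
\end{equation}
Put $f(c)=\ell\beta_3+1-W(c)+U(c)$. All sufficiently large integers are sums of penalties, and each new item occurs only once, so a polynomially large $\ell$ makes every $f(c)$ such a sum. Now $(*)$ asks for $k$ pairs that give each $c$ at most $U(c)$. The totals of $k$ pairs add up to $\sum_cU(c)$, so all these inequalities must be equalities.

\step{The election:}
Add a candidate $y$. The voters are $W$ and the following.
\begin{enumerate}
\item[(a)] For each $c\in E$, votes that give $c$ total penalty $f(c)$. For each of $r$, $y$, and the fillers, $\ell+1$ votes with that candidate in slot $u$.
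\item[(b)] $\ell$ votes with $r$ in slot 1 and $p$ in slot $u$.
\item[(c)] $k$ votes with $p$ in slot 1 and $r$ in slot 2.
\item[(d)] For each $c\notin\{p,q,r\}$, $M$ votes with $p$ in slot 1 and $c$ in slot 2. Here $M$ is more than twice the number of votes outside~(d).
\end{enumerate}
A majority ranks $p$ last, so $q$ is not harmless.

\step{Correctness:}
If $(*)$ holds, let $V_2$ consist of the $k$ removed votes and groups (c) and~(d). Then $q$ and $r$ tie for first in $V_2$. In $V_1$, $p$ has penalty $\ell\beta_u$ and everyone else has more.

Conversely, consider a solution. In $V_1$ the penalty of $p$ is below that of $q$, which is at most $\beta_2\|W\|$. So fewer than $\|W\|$ votes of~(d) are in $V_1$, and every candidate other than $q$ and $r$ has penalty above $\beta_2\|W\|$ in $V_2$. Since $V_2$ is safe, the penalty of $r$ in $V_2$ is at most that of $q$.

Suppose $V_2$ contains $k'$ votes of $W$ and $i$ votes of~(b), and $V_1$ contains $j$ votes of~(c). Then
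\begin{equation}\label{e:catch}
\beta_2k'\ge\beta_2(k-j)+\beta_1i.
\end{equation}
We claim that $i=0$. This is trivial for $u\ge4$, where $\ell=0$. For $u=3$, comparing $q$ with $p$ in $V_1$ shows that $\beta_2(\|W\|-k'-j)-\beta_3(\ell-i)$ is positive, and hence at least $d$. By (\ref{e:gcd}) and~(\ref{e:catch}) it is at most $d-(\beta_1-\beta_3)i$. So $i=0$.

Votes of~(d) never improve the standing of $p$ against anyone. Comparing $y$ with $p$ in $V_1$ therefore gives $(\ell+1)\beta_u>\ell\beta_u+j\beta_1$, so $j=0$. By~(\ref{e:catch}), $k'\ge k$. Finally, comparing each $c\in E$ with $p$ in $V_1$ shows that removing any $k$ votes of $W\cap V_2$ satisfies~$(*)$.
\end{proof}

These two lemmas cover all remaining rules, and Theorem~\ref{t:te} follows.

\section{CCPV-TP is NP-complete}

\begin{theorem}\label{t:tp}
CCPV-TP is \np-complete for every scoring rule whose vectors of length at least two are nonconstant.
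\end{theorem}

As in the proof for Plurality~\cite{HHR07}, the chair will use a tie to select the participants of the runoff. For a general rule we cannot describe all sets that might be promoted. We will only ensure that a guard $z$ is always promoted, and we make the runoff check the chair's choice for \emph{every} set containing $z$.

\begin{proof}
We reduce from Exact Cover by 3-Sets with $3k$ elements and $3k$ sets, which is \np-complete~\cite{Gon85}. The candidates are the following.
\begin{itemize}
\item The set $X$ of \emph{options} consists of the $3k$ sets and one more candidate $x_0$.
\item The set $K$ consists of $p$, $z$, and two \emph{rivals} $r_e^+$ and $r_e^-$ for each element $e$.
\item A set $J$ of dummies, specified below.
\end{itemize}
Put $B=K\cup X$, $\kappa=\|K\|$, and $b=\|B\|$. Note that $b\le2\kappa$.

The \emph{class} of a vote consists of $2\kappa$ votes: its images under the $\kappa$ powers of a fixed cyclic permutation of $K$, and these images with $p$ and $z$ exchanged. In a runoff containing $p$ and $z$, a class gives them equal scores. In a runoff containing $K$, it gives all members of $K$ equal scores. Our election will be a union of classes in which some individual votes have been altered.

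\step{Votes that check the runoff:}
For now we describe votes only on $B$. A \emph{transfer from $d$ to $c$ behind $Y$} is the class of a vote $Y>d>c>\cdots$, altered by exchanging $d$ and $c$ in that one vote. Suppose $A\subseteq B$ is scored with a vector $\gamma$. If $c,d\in A$, the alteration moves $\gamma_j-\gamma_{j+1}$ points from $d$ to $c$, where $j=\|Y\cap A\|+1$. Otherwise it has no effect. We use two families of transfers.

\begin{itemize}
\item \emph{Guard transfers.} For each $y\in(K\cup\{x_0\})-\{p,z\}$, fix an order of $B-\{p,z,y\}$. Behind each prefix $Y$ of this order, including the empty and the full one, add transfers from $p$ to $z$, from $z$ to $y$, and from $y$ to $p$.

Let $p,z\in A$. If $y\in A$, the three alterations cancel. If $y\notin A$, only the first has an effect, and $j$ takes every value from $1$ to $\|A\|-1$ as $Y$ varies. So at least $\gamma_1-\gamma_{\|A\|}$ points move from $p$ to $z$.

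\item \emph{Rival transfers.} We make transfers to $r_e^+$ from each set containing $e$, and from $r_e^+$ to $x_0$. For $r_e^-$ the directions are reversed. Each such transfer between a rival $r$ and an option $x$ is made $2\kappa$ times: for $0\le i<\kappa$, once behind an $i$-element set $Y_i\subseteq K-\{r\}$ and once behind $B-Y_i-\{r,x\}$.

Let $K\cup\{x_0\}\subseteq A$ and $x\in A$. The values of $j$ that occur are $1,\dots,\kappa$ and $\|A\|-\kappa,\dots,\|A\|-1$, and they include every $j<\|A\|$. So the alterations change the score of $r_e^\pm$ by
\begin{equation}\label{e:rival}
\pm\rho\cdot\bigl(\|\{x\in A\cap X-\{x_0\}: e\in x\}\|-1\bigr),
\end{equation}
where $\rho$ depends only on $\gamma$ and is positive if $\gamma$ is nonconstant. They do not affect $p$ or $z$.
\end{itemize}

\step{The election:}
The construction has parameters $N$, $R$, $n$, and $L=bn$, fixed below. A \emph{frame} is a linear order of $J$. We use $1+b(b-1)+R$ frames and $L$ dummies per frame, so that each dummy is among the first $L$ dummies of exactly one frame. A vote \emph{in a frame} ranks the dummies in that order.

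Let $\alpha$ be the scoring vector for $B\cup J$, and put $G=\alpha_1-\alpha_L$. Cut the first $L$ positions into $n$ blocks of length $b$. On one of these blocks, the \emph{window}, $\alpha$ drops by at most $G/n$. If $G=0$ we take the first block.

Groups 1--3 below all use one frame and place $B$ in the window. Group 4 is present only if $G=0$, and groups 5 and 6 only if $G>0$.
\begin{enumerate}
\item All guard and rival transfers.
\item The class of a vote in which $z$ is first in $B$ and $p$ is last in $B$. We alter that one vote by moving $z$ to the very top and $p$ to the very bottom.
\item For each option $x$, $N$ copies of the class of a vote $K>X-\{x\}>x$.
\item For each $c\in X\cup J$, the class of a vote $K>X-\{c\}>J-\{c\}>c$.
\item For each $c\in B$ and each of the $b-1$ cyclic shifts of a fixed order of $B-\{c\}$, the class of a \emph{selector for $c$}. This is a vote in a frame of its own, with $c$ first and the shifted order in positions $L-b+2,\dots,L$.
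\item For each of the remaining $R$ frames and each cyclic shift $\pi$ of a fixed order of $K-\{z\}$, the class of a vote with $z>\pi>X$ in the window, using a fixed order of $X$. We alter that one vote by moving $z$ to position 1 and the rest of $B$ to positions $L+1,\dots,L+b-1$. We call the altered votes \emph{heavy}.
\end{enumerate}

We fix the parameters by counting votes as if $G>0$, so they do not depend on $\alpha$. Let $N$ be the number of votes in groups 1, 2, and 5. Let $n_0$ bound both the size of group 5 and the number of votes in any one frame; neither depends on $R$. Put $R=4n_0+4$, and let $n$ be the total number of votes. All these numbers are polynomial in $k$.

\step{The guard is always promoted:}
Every vote has $z$ among its first $L$ positions. If $G=0$, then $z$ is a winner of both parts.

If $G>0$, we show that $z$ is the unique winner of any part with at least $2n_0+2$ heavy votes. One of the two parts has that many. Against another member of $B$, $z$ gains at least $G$ in each heavy vote. It loses at most $G$ in each vote of group 5 and at most $G/n$ in any other vote. So its lead is at least $(n_0+1)G$. A dummy gets more than $\alpha_L$ points in at most $n_0$ votes. So $z$ leads it by at least $(n_0+2)G-n_0G>0$.

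\step{An exact cover makes $p$ win:}
Let $A$ consist of $K$, $x_0$, and the sets of an exact cover. We first promote exactly $A$.

If $G=0$, let $V_1$ contain, for each $c\notin A$, one vote of group 4 with $c$ last. The winners of $V_1$ are exactly the members of $A$. The winners of $V_2$ lie in $K$, since every other candidate is still last in some vote of $V_2$.

If $G>0$, let $V_1$ consist of the selectors for the members of $A$. The selectors for $c$ give $(b-1)\alpha_1$ points to $c$, and they give the smaller amount $\alpha_{L-b+2}+\dots+\alpha_L$ to each other member of $B$. So the members of $A$ tie ahead of $B-A$. They are also ahead of the dummies: a member of $A$ always gets at least $\alpha_L$ and gets $\alpha_1$ at least twice, while a dummy exceeds $\alpha_L$ at most once. All heavy votes are in $V_2$, so $z$ is its unique winner.

The runoff on $A$ has no dummies, so the alterations in groups 2 and 6 have no effect. The guard transfers cancel and~(\ref{e:rival}) is zero. Hence all members of $K$ tie. Let $\gamma=\alpha^{\|A\|}$. An option gains at most $N(\gamma_1-\gamma_{\|A\|})$ on $p$ in groups 1, 2, and 5. It loses at least that much in group 3, and it is below $p$ in all other votes. So $p$ is a winner.

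\step{If $p$ wins, there is an exact cover:}
Suppose $p$ wins the runoff on $S$, where necessarily $z\in S$. Put $A=S\cap B$. In the frame of groups 1--3, the window restricts to a fixed block of $\|A\|$ consecutive positions. Let $\gamma$ be the part of $\alpha^{\|S\|}$ on this block.

The unaltered classes give $p$ and $z$ equal scores, and the rival transfers affect neither. Each triple of guard transfers, and each alteration in groups 2 and 6, can only raise the score of $z$ and lower that of $p$. Since $p$ wins, none of them changes either score. This has three consequences.
\begin{itemize}
\item By group 2, the first and last coefficients of $\gamma$ equal those of $\alpha^{\|S\|}$. So $\gamma$ is nonconstant.
\item By the guard transfers, $K\cup\{x_0\}\subseteq A$.
\item The alterations in group 6 do not change the score of any rival. Indeed, within one frame the heavy votes differ only in the order of $K-\{z\}$, and $p$ takes each place in that order.
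\end{itemize}
The alteration in group 2 moves no rival. So the lead of $r_e^\pm$ over $p$ is exactly~(\ref{e:rival}), with $\rho>0$. Neither lead is positive, so each element lies in exactly one set of $A$.
\end{proof}

\section{CCRV for All Pure Scoring Rules}

\begin{theorem}\label{t:rv}
Consider a pure scoring rule.
\begin{enumerate}
\item If it is ultimately equivalent to Plurality, Veto, 2-Approval, or 2-Veto, then CCRV is in \p.
\item If it is ultimately equivalent to First-Last, then CCRV is equivalent to Exact Perfect Bipartite Matching under polynomial-time disjunctive truth-table reductions.
\item Otherwise CCRV is \np-complete.
\end{enumerate}
\end{theorem}

Item 1 is known~\cite{LNRVW15,ENRRYZ21,FH23}, and so is item 2~\cite{FH22}. Exact Perfect Bipartite Matching asks for a perfect matching with a given number of red edges. It is in \rp~\cite{MVV87}, and a recent preprint~\cite{Du26} announces a deterministic polynomial-time algorithm, which we do not use.

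We prove item 3. The resulting division of the rules is the same as for adding an exact number of voters~\cite{FH23b}. Our first step forces the chair to remove a prescribed set of voters, as was done for First-Last in~\cite{FH22}.

\begin{lemma}\label{l:force}
Let $\alpha$ be a scoring vector of length $m$ in which no value occurs more than $m-2$ times, and let $i$ satisfy $\alpha_i-\alpha_{i+1}<\alpha_1-\alpha_m$. Let $U$ and $W$ be collections of votes that all have a candidate $g$ in position $i$ and $p$ in position $i+1$. In polynomial time we can build a CCRV instance that is positive if and only if some $\|U\|$ votes of $W$ give every candidate the same score as $U$ does.
\end{lemma}

\begin{proof}
Put $\rho=\alpha_1-\alpha_m$, $\delta=\alpha_i-\alpha_{i+1}$, and $k=\|U\|$. There is a permutation $\pi$ of the positions, without fixed points, such that $\pi(i)=i+1$ and $\alpha_j-\alpha_{\pi(j)}<\rho$ for all $j$. If $\alpha$ has at least three values, take the cyclic shift $j\mapsto j+1$. If it has two values, shift cyclically within each of the two constant blocks.

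For each $v\in U$ we build a collection $\Phi_v$. For every position $j$, choose a vote with $g$ in position $j$ and $p$ in position $\pi(j)$, choosing $v$ itself for $j=i$. Include all $m-2$ cyclic shifts of the other candidates through the other positions of that vote. Then $\Phi_v$ gives every candidate $(m-2)\sum_j\alpha_j$ points. In each of its votes, $g$ leads $p$ by less than $\rho$.

The registered voters are $k$ \emph{marked} votes with $g$ first and $p$ last, together with each $\Phi_v$ minus one copy of $v$. The unregistered voters are $W$, and the limit is $k$.

Initially $g$ leads $p$ by $k(\rho-\delta)$. A replacement reduces this lead by at most $\rho-\delta>0$, with equality only if a marked vote is removed. So the chair must replace exactly the marked votes, say by $W'$. Up to a common constant, the final scores are then the scores in $W'$ minus the scores in $U$. These differences sum to zero, and the difference for $p$ is zero. So $p$ wins if and only if they are all zero.
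\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:rv}, item 3]
Let $e(m)$ be $m$ minus the largest multiplicity of a value in $\alpha^m$. By purity, $e$ is nondecreasing.

First suppose that $e(m)\le2$ for all $m$. From some length on, only the most frequent value is inserted. So the rule is almost constant with $t+u\le2$. As it is not covered by items 1 and 2, it has two nonzero coefficients $a$ and $b$ with $|a|\ne|b|$. Take an instance of Lemma~\ref{l:pairs}. Turn each pair into a vote with its items in the two nonzero positions, and with $g$ and $p$ in two fixed adjacent zero positions. Lemma~\ref{l:force} completes the reduction.

Now suppose that $e(m)\ge3$ for all large $m$. Given a 3DM instance, choose such an $m\ge(6n+4)^2$ of polynomial size. Either some value occurs at least $3n+2$ times in $\alpha^m$, or $\alpha^m$ has at least $6n+4$ different values. As in~\cite{HHS14}, the reduction inspects the vector and then chooses a construction. We associate a vote with each triple in $X\times Y\times Z$.
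\begin{itemize}
\item In the first case, put $g$ and $p$ in the first two positions with the frequent value. Fix three positions that do not have this value. The vote of $(x,y,z)$ puts $x,y,z$ in these three positions, and the other $3n-3$ elements in a fixed set of positions with the frequent value. All remaining positions hold the same dummies in every vote.
\item In the second case, fix a base vote with $g$ first and $p$ second. Below them, choose $3n$ disjoint pairs of adjacent positions with unequal coefficients, one for each element. The vote of a triple is the base vote with the candidates exchanged in each of the three pairs of its elements.
\end{itemize}
In both cases, two collections of $n$ such votes give the same scores if and only if every element occurs equally often in their triples. Let $W$ be the votes of the triples in $T$, and let $U$ be the votes of any $n$ disjoint triples of $X\times Y\times Z$. By Lemma~\ref{l:force} we obtain a CCRV instance that is positive if and only if $T$ has a perfect matching.
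\end{proof}

\section{The Limits of Classification}

Theorem~\ref{t:rv} covers all pure rules, as do the dichotomies for adding and deleting voters. One might expect Theorem~\ref{t:te} to extend in the same way. It does not, because a pure rule can switch indefinitely between behaving like $k$-Approval and behaving like $k$-Veto.

\begin{theorem}\label{t:ladner}
If $\p\ne\np$, there is a pure scoring rule with coefficients in $\{0,1\}$ for which CCPV-TE is neither in \p\ nor \np-complete.
\end{theorem}

\begin{proof}
We use the delayed diagonalization of Ladner~\cite{Lad75}. Start with the Plurality vectors up to length 5. The rule is built together with a search that runs in stages.
\begin{itemize}
\item Stage $2i$ searches by brute force for an input on which the $i$th clocked polynomial-time algorithm fails to decide CCPV-TE for our rule.
\item Stage $2i+1$ searches for a formula on which the $i$th clocked polynomial-time function fails to reduce SAT to this problem.
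\end{itemize}
In round $m=6,7,\dots$ we perform one step of the search, idling if it needs a vector that is not yet defined. We then obtain $\alpha^m$ from $\alpha^{m-1}$ by inserting a 1 if the current stage is even and a 0 if it is odd. This defines a pure, polynomial-time computable rule.

If an even stage never ends, the rule is ultimately equivalent to $k$-Veto for some $k\ge4$. Its problem is then \np-complete by Theorem~\ref{t:te} and is decided by a polynomial-time algorithm. If an odd stage never ends, the rule is ultimately equivalent to $k$-Approval for some $k$. Its problem is then in \p\ by Theorem~\ref{t:te}, and SAT reduces to it. Both cases contradict $\p\ne\np$, so every stage ends.
\end{proof}

\section{Conclusion}

Together with~\cite{HHS14,HS16}, our results classify constructive control by adding, deleting, and replacing voters, and by partitioning voters with ties promoting, for all pure scoring rules with nonconstant vectors. For partitioning with ties eliminating we classified the almost constant rules, and we showed that the pure rules admit no dichotomy unless $\p=\np$.

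Several questions remain. The exponent in the running time of Lemma~\ref{l:short} depends on the rule, and we do not know whether this is necessary. We have not treated destructive control by partition of voters. Finally, several of our reductions end with $p$ tied for first, so the unique-winner model needs a separate analysis.

\end{document}
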